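\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\BB{\mathbb{B}}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Efficient Approximation of Non-Smooth and Path-Dependent BSDE with Hidden Forward Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the solution of a BSDE whose linear forward equation has an unknown volatility parameter and is seen only through white noise of level $\eps\to0$. The data of the BSDE are either Markovian and merely measurable in the state, or Lipschitz functionals of the whole forward path. The approximation is the average of the solution over the Kalman smoothing distribution, taken at a One-step MLE-process. Its error is $O(\sqrt\eps)$ uniformly in the parameter. At almost every parameter value it attains the local minimax risk up to $o(\eps)$, and we find its limit law for a large class of data. In the Markovian case we also determine the smallest error with which the second component of the solution can be estimated.
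\end{abstract}

\section{Introduction}

The theory of backward stochastic differential equations (BSDE) goes back to Bismut \cite{B73} and to Pardoux and Peng \cite{PP90}. Its financial applications are surveyed in \cite{EPQ97}. Given a forward process $Y$ driven by a Wiener process $V$, a terminal functional $\Phi$ and a non-anticipative generator $F$, one looks for a square integrable adapted pair $(Z,s)$ such that
\begin{equation}\label{bsde}
Z_t=\Phi(Y)+\int_t^TF(r,Y,Z_r,s_r)\,\dd r-\int_t^Ts_r\,\dd V_r,\qquad 0\le t\le T.
\end{equation}
The equation is called Markovian if $\Phi$ depends on the path only through $Y_T$, and $F(r,\cdot)$ only through $Y_r$. Then $Z_t=u(t,Y_t)$, where $u$ solves a semilinear parabolic equation.

If the forward equation contains an unknown parameter $\vt$, then so does $u$, and the pair $(Z,s)$ has to be estimated. For a directly observed $Y$ this was done by Kutoyants and Zhou \cite{KZ14} and by Kutoyants \cite{Kut14}. They substitute a One-step MLE-process into $u$ and prove matching lower bounds.

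Chernoyarov and Kutoyants \cite{CK20} took up the case of a hidden forward equation:
\begin{align}
\dd Y_t&=-a(t)Y_t\,\dd t+b(\vt,t)\,\dd V_t,& Y_0&=y_0,\label{fw}\\
\dd X_t&=f(t)Y_t\,\dd t+\eps\sigma(t)\,\dd W_t,& X_0&=0.\label{obs}
\end{align}
Here $V$ and $W$ are independent Wiener processes, and at time $t$ only $X^t=(X_r,\,r\le t)$ is available. We denote derivatives in the parameter by a dot. The normalized Fisher information of this model is (see \cite{Kut19})
\[
\II_t(\vt)=\int_0^t\frac{f(r)\,\dot b(\vt,r)^2}{2\,b(\vt,r)\,\sigma(r)}\,\dd r .
\]
Theorem 1 of \cite{CK20} concerns Markovian equations. It assumes that $u$, together with the solutions of a family of perturbed equations, is continuously differentiable in the state, in $\vt$ and in $\eps$. It states that, after a learning interval $[0,\tau]$, the error of the approximation proposed there, divided by $\sqrt\eps$, converges in law to a centered mixed normal variable with conditional variance
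\begin{equation}\label{old}
\frac{b(\vt,t)\sigma(t)}{f(t)}\,u_x(t,Y_t,\vt)^2+\frac{\dot u(t,Y_t,\vt)^2}{\II_t(\vt)-\II_\tau(\vt)} .
\end{equation}
No lower bound is given, and the error for the component $s$ is not studied. Related results on parameter estimation and adaptive filtering for \eqref{fw}, \eqref{obs} are in \cite{Kut19,Kut20}.

We improve this theorem in four respects.
\begin{itemize}
\item \emph{The BSDE may be path-dependent.} The rate $\sqrt\eps$ holds, with no logarithmic factor, for all data that are Lipschitz in the uniform norm, such as Asian and lookback payoffs. In the limit law the first term of \eqref{old} becomes a sum over the atoms of the derivative of $Z_t$ with respect to the path, provided these atoms lie at non-random times.
\item \emph{No smoothness of the solution is assumed.} Markovian data need only be measurable in the state. The generator need not be differentiable in any variable.
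\item \emph{The approximation is optimal.} We prove a local minimax bound for both classes of data and attain it. In particular, $\II_t-\II_\tau$ in \eqref{old} is replaced by $\II_t$, and no further reduction is possible.
\item \emph{The second component is treated.} In the Markovian case its smallest $L^2$ error equals the filtering error of the terminal value, up to $O(\sqrt\eps)$. For a digital payoff the best rate is $\eps^{1/4}$.
\end{itemize}
The rates hold for all $\vt$. The limit law and the minimax bound hold for almost all $\vt$, and for every interior $\vt$ when $u$ is as smooth as in \cite{CK20}.

The scheme ``preliminary estimator, One-step MLE-process, substitution'' comes from \cite{KZ14,CK20}. Our likelihood expansion is a version of the one in \cite{Kut19}, and the use of a grid and of a difference quotient in the one-step estimator is Le Cam's \cite{LY00}. In place of a Taylor expansion of $u$ we use the Gaussian Poincar\'e inequality and a coupling of smoothing distributions, in the spirit of the simulation smoother \cite{DK02}. Conditional expectations were used to estimate suprema of discretely observed processes in \cite{IP22}. The link between the smoothness of $\Phi$ and the approximation of $s$ is known for time discretization, see \cite{GM10,GGG12}.

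\section{Main result}

\subsection{Model of observations and BSDE}

We consider \eqref{bsde}--\eqref{obs} with $\vt\in\Theta=[\alpha,\beta]$. The systems corresponding to different parameter values are driven by the same pair $(V,W)$.

\medskip
\emph{Condition $\mathcal A$. The function $a$ is continuous. The functions $f,\sigma$ on $[0,T]$ and $b$ on $\Theta\times[0,T]$ are positive and continuously differentiable.}
\medskip

Replace $Y_t$ by $Y_t\exp(\int_0^ta)-y_0$, remove the known deterministic part of the drift of $X$, and divide $\dd X_t$ by $\sigma(t)$. This preserves all our conditions, the information $\II_t$ and the limit variances below. Hence in constructions and proofs we take
\[
a=0,\qquad y_0=0,\qquad \sigma=1 .
\]
We keep $\sigma$ in the formulas for the limit variances, so that they also hold in the original variables.

The true value is $\vt$, a generic value is $\theta$, and $\Ex=\Ex_\vt$. We write $b_\theta=b(\theta,\cdot)$, and $\|\cdot\|$ is the uniform norm. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable, or of the uniform norm of a random path. \emph{For random quantities, $O(\cdot)$ and $o(\cdot)$ are understood in every $L^p$, $p<\infty$.} The noise level $\eps$ is small, and the constants $c,C>0$ do not depend on $\eps,\theta,\vt$.

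The Kalman--Bucy filter $m(\theta,r)=\Ex_\theta(Y_r|X^r)$ and its variance $\gamma(\theta,r)$ start from zero and satisfy \cite{LS01}
\begin{equation}\label{kb}
\dd m=\eps^{-1}B\,(\dd X_r-fm\,\dd r),\qquad \partial_r\gamma=b^2-B^2,\qquad B=f\gamma/\eps .
\end{equation}
The innovation Wiener process $\bar W$ is given by $\dd X_r=f(r)m(\vt,r)\,\dd r+\eps\,\dd\bar W_r$. Put
\[
\mathcal E_\theta(v,r)=\exp\Big(-\frac1\eps\int_v^rf(x)B(\theta,x)\,\dd x\Big),\qquad v\le r.
\]
The first lemma is a quantitative form of Lemma 2 in \cite{Kut19}.

\begin{lemma}\label{L1}
Under condition $\mathcal A$,
\[
|B(\theta,r)-b(\theta,r)|\le C(\eps+e^{-cr/\eps}),\qquad \mathcal E_\theta(v,r)\le Ce^{-c(r-v)/\eps},\qquad|\dot B|\le C.
\]
For each $\delta>0$ and $x\ge0$, uniformly on $\Theta\times[\delta,T]$,
\[
\mathcal E_\theta(r-\eps x,r)\to e^{-f(r)b(\theta,r)x},\qquad \dot B(\theta,r)\to\dot b(\theta,r).
\]
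\end{lemma}

\begin{proof}
Let $g=\gamma/\eps\ge0$ and $g_0=b/f$. Then
\[
\eps\,\partial_r(g-g_0)=-f^2(g+g_0)(g-g_0)-\eps\,\partial_rg_0,\qquad f^2(g+g_0)\ge c .
\]
This gives the estimate of $B-b$, and both assertions on $\mathcal E_\theta$ follow from it. Differentiating the Riccati equation in $\theta$, we get $\dot g(r)=2\eps^{-1}\int_0^r\mathcal E_\theta(v,r)^2\,b\dot b\,\dd v$. Thus $\dot g$ is bounded, and the substitution $v=r-\eps x$ shows that $\dot g\to\dot b/f$.
\end{proof}

A path-dependent equation requires the conditional law of the whole past $Y^t$. Fix $t\in(0,T]$. Let $\BB$ be the space of continuous functions on $[0,t]$ that vanish at zero. Its dual consists of the finite signed measures on $(0,t]$. Define
\[
\kappa(r)=\frac{b(\vt,r)\sigma(r)}{2f(r)}\quad\text{for }0<r<t,\qquad\kappa(t)=\frac{b(\vt,t)\sigma(t)}{f(t)} .
\]

\begin{lemma}\label{L2}
Suppose that condition $\mathcal A$ holds.

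{\rm(i)} Under $\Pb_\theta$ the conditional law of $Y^t$ given $X^t$ is a non-degenerate Gaussian measure on $\BB$. Its mean $M(\theta)$ is a statistic, continuous in $\theta$. Its covariance $\Gamma_\theta$ is non-random, $|\Gamma_\theta(r,v)|\le C\eps$, and for every $\nu\in\BB^*$
\begin{equation}\label{cov}
\frac1\eps\Gamma_\vt(\nu):=\frac1\eps\iint\Gamma_\vt(r,v)\,\nu(\dd r)\,\nu(\dd v)\longrightarrow\sum_{0<r\le t}\kappa(r)\,\nu(\{r\})^2 .
\end{equation}

{\rm(ii)} There are continuous $\BB$-valued centered Gaussian fields $e(\theta)$ and $G(\vt,\theta)$ with the following properties. The field $e$ is independent of $(V,W)$, and $e(\theta)$ has covariance $\Gamma_\theta$. If the true value is $\vt$, then
\[
M(\theta)+e(\theta)=Y^t+G(\vt,\theta),\qquad\theta\in\Theta .
\]
Moreover,
\begin{align}
\sup_{\theta',\theta\in\Theta}\|G(\theta',\theta)\|&=O\big(\sqrt{\eps\ln(1/\eps)}\big),\label{G1}\\
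\sup_{|\theta'-\vt|\vee|\theta-\vt|\le\eps^{1/4}}\|G(\theta',\theta)-G(\vt,\vt)\|&=O(\eps^{2/3}).\label{G2}
\end{align}
\end{lemma}

\begin{proof}
Let $H$ be the space of absolutely continuous $h\in\BB$ with $|h|^2=\int_0^t(h'^2+\eps^{-2}h^2)<\infty$, and let $|\cdot|_*$ be the dual norm. From $h(r)^2=2\int_0^rhh'$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
|\delta_r|_*^2\le\eps,\qquad|\delta_r-\delta_v|_*^2\le|r-v| .
\end{equation}
Consider the forms $Q_\theta(h,g)=\int_0^t(b_\theta^{-2}h'g'+\eps^{-2}f^2hg)$. They are uniformly equivalent to the scalar product of $H$, and $|Q_\theta(h,g)-Q_{\theta'}(h,g)|\le C|\theta-\theta'|\,|h|\,|g|$. Define $h_\theta^\nu\in H$ by $Q_\theta(h^\nu_\theta,g)=\nu(g)$ for all $g\in H$. Since $Q_\theta(h_\theta^\nu-h_{\theta'}^\nu,g)=(Q_{\theta'}-Q_\theta)(h^\nu_{\theta'},g)$, we have
\begin{equation}\label{hlip}
|h_\theta^\nu|\le C|\nu|_*,\qquad|h_\theta^\nu-h^\nu_{\theta'}|\le C|\theta-\theta'|\,|\nu|_* .
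\end{equation}

Take $h=h_\theta^{\delta_r}$ and put $M(\theta)_r=\eps^{-2}\int_0^tfh\,\dd X$. After integration by parts this is defined pathwise and is continuous in $(\theta,r)$. The equation for $h$ says that
\[
b_\theta(v)^{-2}h'(v)+\eps^{-2}\int_v^tf^2h=\mathbf 1_{\{v\le r\}}\quad\text{for almost all }v .
\]
Integrating it against $\dd Y_v$, we obtain
\begin{equation}\label{MY}
M(\theta)_r-Y_r=\frac1\eps\int_0^tfh\,\dd W-\int_0^t\frac{b_\vt h'}{b_\theta^2}\,\dd V .
\end{equation}
For $\theta=\vt$ the covariance of the right-hand side with $X_v$ equals $\int_0^vfh-\int_0^vfh=0$. Hence $Y^t-M(\vt)$ is independent of $X^t$, and its covariance is $\Gamma_\vt(r,v)=Q_\vt(h_\vt^{\delta_r},h_\vt^{\delta_v})$. This covariance is non-degenerate because $H$ is dense in $\BB$. It is bounded by $C\eps$ in view of \eqref{dual} and \eqref{hlip}.

To find its limit, write $\mathcal E=\mathcal E_\vt$ and $\gamma=\gamma(\vt,\cdot)$. The filtering error $d_x=Y_x-m(\vt,x)$ satisfies $\dd d_x=-\eps^{-1}fBd_x\,\dd x+b\,\dd V_x-B\,\dd W_x$. Thus $\Ex Y_rd_x=\gamma(r)\mathcal E(r,x)$ for $x\ge r$. As $\dd\bar W_x=\eps^{-1}fd_x\,\dd x+\dd W_x$, projection on the innovations gives
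\[
Y_v-M(\vt)_v=d_v-\frac{\gamma(v)}\eps\int_v^tf(x)\mathcal E(v,x)\,\dd\bar W_x .
\]
Taking the covariance with $Y_r$, $0<r\le v$, we find
\[
\Gamma_\vt(r,v)=\gamma(r)\,\mathcal E(r,v)\Big[1-\frac{\gamma(v)}{\eps^2}\int_v^tf(x)^2\mathcal E(v,x)^2\,\dd x\Big].
\]
By Lemma \ref{L1} the bracket tends to $1/2$ if $v<t$, and it equals $1$ if $v=t$. So $\eps^{-1}\Gamma_\vt(r,v)\to\kappa(r)\mathbf 1_{\{r=v\}}$, and \eqref{cov} follows by dominated convergence.

Let $(V',W')$ be an independent copy of $(V,W)$. With the same $h$, set
\[
e(\theta)_r=\int_0^t\frac{h'}{b_\theta}\,\dd V'+\frac1\eps\int_0^tfh\,\dd W',
\]
and let $G(\vt,\theta)_r$ be the sum of $e(\theta)_r$ and the right-hand side of \eqref{MY}. By \eqref{hlip}, the variable $\nu(G(\vt,\theta))$ has $L^2$ norm at most $C|\nu|_*$. As an element of $L^2$ it is Lipschitz in $(\vt,\theta)$ with constant $C|\nu|_*$. The same holds for $e$. By \eqref{dual}, both fields are therefore $\frac12$-H\"older in $L^2$ as functions of $(\vt,\theta,r)$, uniformly in $\eps$, and we take their continuous versions.

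If a centered Gaussian field with this H\"older bound has standard deviation at most $\rho\le1/2$, then its supremum is $O(\rho\sqrt{\ln(1/\rho)})$, by Dudley's entropy bound and Gaussian concentration \cite{Bog98}. We can take $\rho=C\eps^{1/2}$ in \eqref{G1} and $\rho=C\eps^{3/4}$ in \eqref{G2}.
\end{proof}

Put $\tilde Y=Y^t+G(\vt,\vt)$. Given $X^t$, the paths $Y^t$ and $\tilde Y$ are independent and have the same law. Let $g$ be a Borel map from $\BB$ to a separable Banach space such that $g(Y^t)$ has all moments. Then, for fixed $\vt$,
\begin{equation}\label{cons}
g(\tilde Y)-g(Y^t)=o(1),\qquad\Ex\big(g(Y^t)|X^t\big)-g(Y^t)=o(1).
\end{equation}
Indeed, for bounded Lipschitz $g$ the first relation follows from \eqref{G1}. Such maps are dense in $L^p$ of the law of $Y^t$, and this law does not depend on $\eps$. The second relation is the conditional expectation of the first given $(X^t,Y^t)$.

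\subsection{Preliminary estimator}

The log-likelihood of $X^t$ is \cite{LS01}
\[
\ell_t(\theta)=\frac1{\eps^2}\int_0^tf(r)m(\theta,r)\,\dd X_r-\frac1{2\eps^2}\int_0^tf(r)^2m(\theta,r)^2\,\dd r .
\]
Let $B[\theta,\vt]$ and $b[\theta,\vt]$ denote the divided differences in the parameter, equal to the derivatives when $\theta=\vt$. Introduce
\begin{gather*}
\xi_r^\theta=\frac1{\sqrt\eps}\int_0^r\mathcal E_\theta(v,r)B[\theta,\vt](v)\,\dd\bar W_v,\qquad
\mathcal J_t(\theta,\vt)=\int_0^t\frac{f\,b[\theta,\vt]^2}{2b_\theta}\,\dd r,\\
\Delta_t(\theta)=\int_0^tf\xi^\theta\,\dd\bar W,\qquad\Delta_t=\Delta_t(\vt),\qquad J_t(\theta)=\int_0^t(f\xi^\theta)^2\,\dd r .
\end{gather*}
We write $\lambda=(\theta-\vt)/\sqrt\eps$. The letter $\zeta$ denotes a standard normal variable independent of $Y$.

\begin{lemma}\label{L3}
Under condition $\mathcal A$,
\begin{equation}\label{lan}
m(\theta,r)-m(\vt,r)=\eps\lambda\xi^\theta_r,\qquad\ell_t(\theta)-\ell_t(\vt)=\lambda\Delta_t(\theta)-\frac{\lambda^2}2J_t(\theta).
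\end{equation}
Uniformly in $\theta,\vt$ and $r$,
\[
\xi_r^\theta=O(1),\quad\Delta_t(\theta)=O(1),\quad J_t(\theta)-\Ex J_t(\theta)=O(\sqrt\eps),\quad\Ex J_t(\theta)\to\mathcal J_t(\theta,\vt).
\]
Uniformly for bounded $\lambda$ we have $\Delta_t(\theta)=\Delta_t+o(1)$ and $J_t(\theta)=\II_t(\vt)+o(1)$. Finally, for fixed $\vt$ and any Borel $g:\BB\to\RR^n$,
\begin{equation}\label{mix}
\big(\Delta_t,g(Y^t)\big)\Longrightarrow\big(\sqrt{\II_t(\vt)}\,\zeta,\ g(Y^t)\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{kb}, the difference $D_r=m(\theta,r)-m(\vt,r)$ solves
\[
\dd D_r=-\eps^{-1}f(r)B(\theta,r)D_r\,\dd r+\big(B(\theta,r)-B(\vt,r)\big)\dd\bar W_r .
\]
This gives \eqref{lan}. By Lemma \ref{L1}, $|\Ex\xi_r^\theta\xi_v^\theta|\le Ce^{-c|r-v|/\eps}$. Hence $\Ex\Delta_t(\theta)^2\le C$ and, $\xi^\theta$ being Gaussian, $\Var J_t(\theta)\le C\eps$. The substitution $v=r-\eps x$ shows that, uniformly for $r\ge\delta$,
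\[
\Ex(\xi^\theta_r)^2\to\frac{b[\theta,\vt](r)^2}{2f(r)b(\theta,r)},
\]
and that $\Ex(\xi_r^\theta-\xi_r^\vt)^2\to0$ for bounded $\lambda$. This proves the estimates in $L^2$. They hold in every $L^p$, since all the variables belong to the Wiener chaos of order at most two.

The brackets of the continuous martingale $(\Delta_r,m(\vt,r))$ converge in probability to $\II_r(\vt)$ and $\int_0^rb_\vt^2$. The mutual bracket $\int_0^rfB\xi^\vt\dd v$ is centered and has variance $O(\eps)$. By the martingale central limit theorem the two components converge to independent Gaussian processes. Since $\Ex(Y_r-m(\vt,r))^2\le C\eps$ and the law of $Y^t$ is fixed, $(\Delta_t,Y^t)\Rightarrow(\sqrt{\II_t(\vt)}\zeta,Y^t)$. To obtain \eqref{mix}, approximate $g$ in measure by continuous maps.
\end{proof}

Fix a learning interval $[0,\tau]$, $0<\tau<T$.

\medskip
\emph{Condition $\mathcal B$. The restrictions of the functions $b_\theta$, $\theta\in\Theta$, to $[0,\tau]$ are distinct, and $\II_\tau(\theta)>0$ on $\Theta$.}
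\medskip

Let $\Theta_\eps$ be the set of points $\alpha+j\sqrt\eps$, $j=0,1,\dots$, that do not exceed $\beta-\sqrt\eps$. The preliminary estimator $\bar\vt$ is the smallest maximizer of $\ell_\tau$ on $\Theta_\eps$.

\begin{proposition}\label{P1}
Under conditions $\mathcal A,\mathcal B$, for every $p>0$ and $\theta\in\Theta_\eps$,
\[
\Pb_\vt(\bar\vt=\theta)\le C_p(1+|\lambda|)^{-p}.
\]
\end{proposition}

\begin{proof}
The function $\mathcal J_\tau$ is continuous and positive on $\Theta^2$, so $\mathcal J_\tau\ge2c$. Choose $\theta_0\in\Theta_\eps$ with $|\theta_0-\vt|\le2\sqrt\eps$. By Lemma \ref{L3}, $\rho=\ell_\tau(\theta_0)-\ell_\tau(\vt)=O(1)$. Suppose that $|\lambda|\ge1$ and $\bar\vt=\theta$. By \eqref{lan}, either $J_\tau(\theta)<c$ or $|\Delta_\tau(\theta)|+|\rho|\ge c|\lambda|/2$. These events have probabilities at most $C_p\eps^{p/2}$ and $C_p|\lambda|^{-p}$. It remains to note that $|\lambda|\le C\eps^{-1/2}$.
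\end{proof}

For any random variables $\rho(\theta)$, $\theta\in\Theta_\eps$, we have
\begin{equation}\label{sum}
\Ex|\rho(\bar\vt)|^p\le\sum_{\theta\in\Theta_\eps}\|\rho(\theta)\|_{2p}^p\,\Pb_\vt(\bar\vt=\theta)^{1/2}.
\end{equation}
Hence $\rho(\bar\vt)=O(1)$ if the moments of $\rho(\theta)$ are bounded by polynomials in $|\lambda|$. If, in addition, $\rho(\theta)=o(1)$ uniformly for bounded $\lambda$, then $\rho(\bar\vt)=o(1)$. In particular, uniformly in $\vt$ and $r$,
\begin{equation}\label{prel}
\bar\vt-\vt=O(\sqrt\eps),\qquad m(\bar\vt,r)-m(\vt,r)=O(\eps).
\end{equation}

\subsection{One-step MLE-process}

For $\tau\le t\le T$ let $\vt_t^\star$ be the point of $\Theta$ nearest to
\[
\tilde\vt_t=\bar\vt+\sqrt\eps\left(\frac12+\frac{\ell_t(\bar\vt+\sqrt\eps)-\ell_t(\bar\vt)}{\II_t(\bar\vt)}\right).
\]
After time $\tau$ only two filters \eqref{kb} have to be run. The correction term uses all the observations, including those of the learning interval.

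\begin{proposition}\label{P2}
Under conditions $\mathcal A,\mathcal B$ we have $\vt_t^\star-\vt=O(\sqrt\eps)$ uniformly in $\vt\in\Theta$. For $\vt\in(\alpha,\beta)$,
\[
\frac{\vt_t^\star-\vt}{\sqrt\eps}=\frac{\Delta_t}{\II_t(\vt)}+o(1).
\]
\end{proposition}

\begin{proof}
Write $\theta^+=\theta+\sqrt\eps$. By \eqref{lan}, $\eps^{-1/2}(\tilde\vt_t-\vt)-\Delta_t/\II_t(\vt)=\rho(\bar\vt)$, where
\begin{align*}
\rho(\theta)={}&\lambda+\frac12-\frac{\Delta_t}{\II_t(\vt)}+\frac{(\lambda+1)\Delta_t(\theta^+)-\lambda\Delta_t(\theta)}{\II_t(\theta)}\\
&-\frac{(\lambda+1)^2J_t(\theta^+)-\lambda^2J_t(\theta)}{2\,\II_t(\theta)} .
\end{align*}
Lemma \ref{L3} shows that $\|\rho(\theta)\|_p\le C_p(1+\lambda^2)$, and that $\rho(\theta)=o(1)$ uniformly for bounded $\lambda$. By \eqref{sum} both assertions hold for $\tilde\vt_t$. Projection on $\Theta$ does not increase the error. For an interior $\vt$ it changes the estimator with probability tending to zero.
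\end{proof}

\subsection{Approximation}

\emph{Condition $\mathcal C$. The functions $\Phi$ and $F$ are Borel, and $F$ is Lipschitz in $(z,s)$ uniformly in its other arguments. For some $q\ge0$ one of the following holds.}

\smallskip
$\mathcal C_M$. \emph{The equation is Markovian and $|\Phi(x)|+|F(r,x,0,0)|\le C(1+|x|)^q$.}

\smallskip
$\mathcal C_P$. \emph{The generator is non-anticipative, $F(\cdot,0,0,0)$ is bounded, and for all $y,y'\in C[0,T]$
\[
|\Phi(y)-\Phi(y')|+|F(r,y,z,s)-F(r,y',z,s)|\le C(1+\|y\|+\|y'\|)^q\|y-y'\| .
\]
Moreover, the mixed derivative $\partial_r\dot b$ exists and is continuous.}

\medskip
In both cases \eqref{bsde} has a unique square integrable solution \cite{PP90}. From now on $t\in[\tau,T)$ is fixed.

We need two facts about Gaussian measures. Let $\eta$ be a non-degenerate Gaussian element of a separable Banach space, with covariance form $\Gamma$. First, a locally Lipschitz real function $g$ on an open set is G\^ateaux differentiable at almost every point of this set, with respect to the law of $\eta$ (Phelps \cite{Ph78}). Second, if $g$ is defined everywhere and its Lipschitz constant on balls grows polynomially, then
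\begin{equation}\label{poin}
\Ex|g(\eta)-\Ex g(\eta)|^p\le c_p\,\Ex\,\Gamma\big(g'(\eta)\big)^{p/2},\qquad p\ge2,\quad c_2=1 .
\end{equation}
This is the Poincar\'e inequality, see \cite[Chapter 5]{Bog98}.

The next lemma represents $Z_t$ as $U(Y^t,\vt)$. We call $\vt\in(\alpha,\beta)$ \emph{regular} if $U$ is G\^ateaux differentiable at $(Y^t,\vt)$, jointly in its two arguments, $\Pb_\vt$-almost surely.

\begin{lemma}\label{L4}
Under conditions $\mathcal A,\mathcal C$ there is a function $U:\BB\times\Theta\to\RR$ such that $Z_t=U(Y^t,\vt)$ $\Pb_\vt$-a.s.\ for every $\vt$, and
\begin{equation}\label{lip}
|U(y,\theta)-U(y',\theta')|\le C(1+\|y\|+\|y'\|)^q\big(\|y-y'\|+|\theta-\theta'|\big).
\end{equation}
Lebesgue almost every $\vt$ is regular. Under $\mathcal C_M$ we have $U(y,\theta)=u(t,y(t),\theta)$, where $u_x$ exists and is continuous in $(x,\theta)$. If, in addition, $F$ is continuously differentiable in $(z,s)$, then every $\vt\in(\alpha,\beta)$ is regular.
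\end{lemma}

\begin{proof}
\emph{Case $\mathcal C_P$.} Let $U(y,\theta)$ be the value at time $t$ of the BSDE on $[t,T]$ with forward path $y(r\wedge t)+\int_t^{r\vee t}b_\theta\,\dd V$. This value is non-random. By the a priori estimate \cite[Proposition 2.1]{EPQ97}, the difference of two such values is bounded by a constant times the sum of the $L^2$ distances between the terminal values and between the generators, the latter evaluated along one of the solutions. The two forward paths are at $\|\cdot\|_p$-distance at most $\|y-y'\|+C_p|\theta-\theta'|$. This gives \eqref{lip}.

If $y$ is replaced by a $V^t$-measurable path with finitely many values, the value of the BSDE at time $t$ is still given by $U$, by uniqueness. Approximating $Y^t$ by such paths and using the same estimate, we get $Z_t=U(Y^t,\vt)$.

The laws of $Y^t$ for different $\vt$ are mutually singular, so we change variables before applying Fubini's theorem. Define operators on $\BB$ by
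\[
(\mathcal T_\theta w)(r)=b_\theta(r)w(r)-\int_0^rb_\theta'(v)w(v)\,\dd v .
\]
Then $Y^t=\mathcal T_\vt V^t$, and $\mathcal T_\theta^{-1}$ has the same form with $1/b_\theta$ in place of $b_\theta$. Both families are continuously differentiable in $\theta$ in operator norm. By the theorem of Phelps, the locally Lipschitz function $\tilde U(w,\theta)=U(\mathcal T_\theta w,\theta)$ is G\^ateaux differentiable almost everywhere for the product of the Wiener and Lebesgue measures. For a locally Lipschitz function, G\^ateaux differentiability implies Hadamard differentiability. Hence the chain rule applies to $U(y,\theta)=\tilde U(\mathcal T_\theta^{-1}y,\theta)$, and Fubini's theorem shows that almost every $\vt$ is regular.

\emph{Case $\mathcal C_M$.} Let $P^\theta_{r,v}$ be convolution with the law $\mathcal N(0,\int_r^vb_\theta^2)$, and let $|g|_q=\sup_x|g(x)|(1+|x|)^{-q}$. Differentiation of the Gaussian density gives
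\begin{equation}\label{heat}
|\partial_x^jP^\theta_{r,v}g|_q+|\partial_\theta\partial_x^jP^\theta_{r,v}g|_q\le C(v-r)^{-j/2}|g|_q,\qquad j=0,1.
\end{equation}
Consider the mild form of the parabolic equation,
\begin{equation}\label{mild}
u(r)=P^\theta_{r,T}\Phi+\int_r^TP^\theta_{r,v}\,F^\theta(v)\,\dd v,\qquad F^\theta(v,x)=F(v,x,u,b_\theta u_x).
\end{equation}
We solve it among Borel functions on $[0,T)\times\RR$ that are $C^1$ in $x$, with the norm
\[
\sup_{r<T}e^{-N(T-r)}\big(|u(r)|_q+\sqrt{T-r}\,|u_x(r)|_q\big).
\]
By \eqref{heat} and the inequality $e^{-z}\le z^{-1/4}$, the Lipschitz constant in $u$ of the right-hand side of \eqref{mild} is at most
\[
C\sup_{r<T}\sqrt{T-r}\int_r^T\frac{e^{-N(v-r)}\,\dd v}{\sqrt{(v-r)(T-v)}}\le CN^{-1/4}.
\]
For large $N$ the map is a contraction. By \eqref{heat} it is Lipschitz in $\theta$ on bounded sets. Therefore its fixed point $u^\theta=u(\cdot,\cdot,\theta)$ satisfies
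\begin{equation}\label{ub}
|\partial_x^ju^\theta(r)|_q\le\frac C{(T-r)^{j/2}},\qquad|\partial_x^j(u^\theta-u^{\theta'})(r)|_q\le\frac{C|\theta-\theta'|}{(T-r)^{j/2}},\qquad j=0,1 .
\end{equation}
This yields \eqref{lip} and the joint continuity of $u_x$.

For a Borel function $g$ of polynomial growth we have
\[
g(Y_v)=P^\vt_{r,v}g(Y_r)+\int_r^v\partial_xP^\vt_{r',v}g(Y_{r'})\,\dd Y_{r'} .
\]
Apply this to $\Phi$ and to $F^\vt(v,\cdot)$, and integrate in $v$. The stochastic Fubini theorem applies, and the resulting integrand is square integrable, because $\int_0^T\|F^\vt(v,Y_v)\|_2\,\dd v<\infty$. We find that the solution of \eqref{bsde} is
\begin{equation}\label{Zs}
Z_r=u(r,Y_r,\vt),\qquad s_r=b(\vt,r)\,u_x(r,Y_r,\vt).
\end{equation}

Since $u$ is Lipschitz in $\theta$, for almost every $\vt$ the derivative $\dot u(t,x,\vt)$ exists at almost every $x$. As $u_x$ is continuous and $Y_t$ has a density, each such $\vt$ is regular.

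Finally, let $F$ be $C^1$ in $(z,s)$. By \eqref{mild}, $(u^\theta-u^\vt)/(\theta-\vt)$ solves a linear equation whose operator has norm at most $CN^{-1/4}$. Its coefficients are averages of $F_z$ and $F_s$, and they converge pointwise and boundedly as $\theta\to\vt$. By \eqref{heat} and dominated convergence, each term of the Neumann series converges pointwise together with its $x$-derivative. So $\dot u$ exists everywhere.
\end{proof}

At a regular $\vt$ the derivative of $U$ at $(Y^t,\vt)$ is a pair $(\mu,\dot U)$, where $\mu$ is a random signed measure on $(0,t]$ and $\dot U$ is a random variable. By \eqref{lip}, $\dot U$ and the total variation of $\mu$ have all moments. Put
\[
\Sigma=\sum_{0<r\le t}\kappa(r)\,\mu(\{r\})^2 .
\]
The next condition is needed only for the limit law.

\medskip
\emph{Condition $\mathcal D$. Almost surely, the atoms of $\mu$ lie in a fixed countable set.}
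\medskip

It always holds under $\mathcal C_M$, where $\mu=u_x(t,Y_t,\vt)\delta_t$. Under $\mathcal C_P$ it holds if, for some finite measure $\pi$, the factor $\|y-y'\|$ can be replaced by $|y-y'|(r)+\int_{[0,r]}|y-y'|\,\dd\pi$, with $r=T$ for $\Phi$. Indeed, the proof of \eqref{lip} then shows that $\mu\ll\pi+\delta_t$. This covers Asian and discretely monitored payoffs.

Our approximation is
\begin{equation}\label{est}
\hat Z_t=\Psi(\vt_t^\star),\qquad\Psi(\theta)=\int_\BB U\big(M(\theta)+y,\theta\big)\,\mathcal N(0,\Gamma_\theta)(\dd y).
\end{equation}
Note that $\Psi(\theta)=\Ex_\theta(Z_t|X^t)$. Hence $R_\eps(\theta)=\Ex_\theta(Z_t-\Psi(\theta))^2$ is the smallest quadratic risk when the parameter is known.

\begin{theorem}\label{T1}
Suppose that conditions $\mathcal A,\mathcal B,\mathcal C$ hold and $\tau\le t<T$.

{\rm(a)} For every $p\ge2$, $\ \sup_{\vt\in\Theta}\Ex_\vt|\hat Z_t-Z_t|^p\le C_p\,\eps^{p/2}$.

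\noindent In the remaining assertions $\vt$ is any regular point.

{\rm(b)} We have $\limsup_{\eps\to0}R_\eps(\vt)/\eps\le\Ex_\vt\Sigma$. For every $K$, uniformly in $|\theta-\vt|\le K\sqrt\eps$,
\[
\Ex_\theta(\hat Z_t-Z_t)^2=R_\eps(\vt)+\eps\,\frac{\Ex_\vt\dot U^2}{\II_t(\vt)}+o(\eps).
\]

{\rm(c)} For all $X^t$-measurable estimators $\tilde Z_\eps$,
\[
\lim_{K\to\infty}\liminf_{\eps\to0}\sup_{|\theta-\vt|\le K\sqrt\eps}\frac{\Ex_\theta(\tilde Z_\eps-Z_t)^2-R_\eps(\vt)}\eps\ge\frac{\Ex_\vt\dot U^2}{\II_t(\vt)} .
\]

{\rm(d)} If condition $\mathcal D$ holds, then $R_\eps(\vt)/\eps\to\Ex_\vt\Sigma$ and
\[
\frac{\hat Z_t-Z_t}{\sqrt\eps}\Longrightarrow\zeta\,\Big(\Sigma+\frac{\dot U^2}{\II_t(\vt)}\Big)^{1/2},
\]
with convergence of all moments.
\end{theorem}

\begin{proof}
We write $Y$ for $Y^t$ and $\II$ for $\II_t(\vt)$.

\emph{Step 1: known parameter.} Apply \eqref{poin} to $U(\cdot,\vt)$ and to the conditional law of $Y$ given $X^t$. We have $|\Gamma_\vt(r,v)|\le C\eps$, and the derivative of $U(\cdot,\vt)$ at $y$ has total variation at most $C(1+\|y\|)^q$. Hence, uniformly in $\vt$,
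\begin{equation}\label{s1}
Z_t-\Psi(\vt)=O(\sqrt\eps).
\end{equation}
For $p=2$ we get $R_\eps(\vt)\le\Ex\Gamma_\vt(\mu)$. By \eqref{cov} and dominated convergence, $\eps^{-1}\Ex\Gamma_\vt(\mu)\to\Ex\Sigma$. This is the first assertion of (b).

\emph{Step 2: change of the parameter.} Let $\theta_\eps\in\Theta$ be $X^t$-measurable, with $\lambda_\eps=(\theta_\eps-\vt)/\sqrt\eps=O(1)$. By Lemma \ref{L2},
\[
\Psi(\theta_\eps)=\Ex\big(U(Y+G(\vt,\theta_\eps),\theta_\eps)\,\big|\,X^t\big).
\]
The probability that $|\theta_\eps-\vt|>\eps^{1/4}$ decreases faster than any power of $\eps$. So \eqref{G1} and \eqref{G2} give $Y+G(\vt,\theta_\eps)=\tilde Y+O(\eps^{2/3})$. The pairs $(X^t,\tilde Y)$ and $(X^t,Y)$ have the same law. Therefore, by \eqref{lip},
\begin{equation}\label{s2}
\Psi(\theta_\eps)=\Ex\big(U(Y,\theta_\eps)\,\big|\,X^t\big)+O(\eps^{2/3}).
\end{equation}
Take $\theta_\eps=\vt_t^\star$. By Proposition \ref{P2} and \eqref{lip}, $\hat Z_t-\Psi(\vt)=O(\sqrt\eps)$ uniformly in $\vt$. Together with \eqref{s1} this proves (a).

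Now let $\vt$ be regular. The variable
\[
\sup_{0<|\theta-\vt|\le\delta}\Big|\frac{U(Y,\theta)-U(Y,\vt)}{\theta-\vt}-\dot U\Big|
\]
is bounded by $C(1+\|Y\|)^q$ and tends to zero almost surely as $\delta\to0$. Thus $U(Y,\theta_\eps)=Z_t+\sqrt\eps\,\lambda_\eps\dot U+o(\sqrt\eps)$. From \eqref{s2} and \eqref{cons},
\begin{equation}\label{s3}
\frac{\Psi(\theta_\eps)-\Psi(\vt)}{\sqrt\eps}=\lambda_\eps\,\Ex(\dot U|X^t)+o(1)=\lambda_\eps\dot U+o(1).
\end{equation}
In particular, by Proposition \ref{P2},
\begin{equation}\label{s4}
\frac{\hat Z_t-\Psi(\vt)}{\sqrt\eps}=\frac{\dot U\Delta_t}\II+o(1).
\end{equation}

\emph{Step 3: the limit law.} Let $\{r_1,r_2,\dots\}$ be the set in condition $\mathcal D$. Put $c_j=\mu(\{r_j\})$, $\hat c_j=\Ex(c_j|X^t)$ and $\eta_j=\eps^{-1/2}(Y-M(\vt))_{r_j}$. Given $X^t$, apply \eqref{poin} to the function $y\mapsto U(y,\vt)-\sum_{j\le n}\hat c_jy(r_j)$. This gives
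\begin{equation}\label{s5}
\Ex\Big(\frac{Z_t-\Psi(\vt)}{\sqrt\eps}-\sum_{j\le n}\hat c_j\eta_j\Big)^2\le\frac1\eps\,\Ex\,\Gamma_\vt\Big(\mu-\sum_{j\le n}\hat c_j\delta_{r_j}\Big).
\end{equation}
By \eqref{cons}, $\hat c_j=c_j+o(1)$. Hence, by Lemma \ref{L2}(i), the right-hand side tends to $\Ex\sum_{j>n}\kappa(r_j)c_j^2$, which vanishes as $n\to\infty$.

The Gaussian vector $(\eta_j)_{j\le n}$ is independent of $X^t$, and its covariance tends to the diagonal matrix with entries $\kappa(r_j)$. The variables $\hat c_j$ and the left-hand side of \eqref{s4} are $X^t$-measurable. By \eqref{mix} they converge jointly in law to $c_j$ and $\dot U\zeta/\sqrt\II$. Letting $\eps\to0$ and then $n\to\infty$, we obtain
\[
\Big(\frac{Z_t-\Psi(\vt)}{\sqrt\eps},\ \frac{\hat Z_t-\Psi(\vt)}{\sqrt\eps}\Big)\Longrightarrow\Big(\sum_j\sqrt{\kappa(r_j)}\,c_j\zeta_j,\ \frac{\dot U\zeta}{\sqrt\II}\Big).
\]
Here $\zeta,\zeta_1,\zeta_2,\dots$ are standard normal, independent of each other and of $Y$. Both components on the left are $O(1)$, so their moments converge. This proves (d).

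\emph{Step 4: local stability of $R_\eps$.} Let $\theta=\vt+\delta$ with $|\delta|\le K\sqrt\eps$. We show that, uniformly in such $\theta$,
\begin{equation}\label{s6}
R_\eps(\theta)=R_\eps(\vt)+o(\eps).
\end{equation}
Put $Y_\theta=\int_0^\cdot b_\theta\,\dd V$ and $\tilde Y_\theta=Y_\theta+G(\theta,\theta)$. These two paths are conditionally independent and identically distributed given the observations generated by $\theta$. Hence
\[
\sqrt{2R_\eps(\theta)}=\|U(Y_\theta,\theta)-U(\tilde Y_\theta,\theta)\|_2 .
\]
There is a Borel map $A:\BB\to\BB$ with $A(Y)=\int_0^\cdot(\dot b_\vt/b_\vt)\,\dd Y$. The continuity of $\dot b$, followed by \eqref{G2} and \eqref{cons}, gives
\[
Y_\theta=Y+\delta A(Y)+o(\sqrt\eps),\qquad\tilde Y_\theta=\tilde Y+\delta A(\tilde Y)+o(\sqrt\eps).
\]
Define $g$ by $g(Y)=\mu(A(Y))+\dot U$. By regularity, \eqref{lip} and dominated convergence,
\[
U(Y+\delta A(Y),\vt+\delta)=U(Y,\vt)+\delta g(Y)+o(\sqrt\eps).
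\]
The same holds for $\tilde Y$, which has the law of $Y$. Consequently,
\[
U(Y_\theta,\theta)-U(\tilde Y_\theta,\theta)=U(Y,\vt)-U(\tilde Y,\vt)+\delta\big(g(Y)-g(\tilde Y)\big)+o(\sqrt\eps).
\]
The term containing $g$ is $o(\sqrt\eps)$ by \eqref{cons}. Since $R_\eps(\vt)\le C\eps$, we get \eqref{s6}.

\emph{Step 5: the risk of $\hat Z_t$.} For every estimator $\tilde Z_\eps$,
\begin{equation}\label{pyth}
\Ex_\theta(\tilde Z_\eps-Z_t)^2=R_\eps(\theta)+\Ex_\theta(\tilde Z_\eps-\Psi(\theta))^2 .
\end{equation}
To prove (b) it suffices to consider sequences $\theta_\eps=\vt+\lambda_\eps\sqrt\eps$ with non-random $\lambda_\eps\to\lambda$. Put $\chi_\eps=\eps^{-1/2}(\hat Z_t-\Psi(\theta_\eps))$. By \eqref{s3}, \eqref{s4} and Lemma \ref{L3}, under $\Pb_\vt$,
\[
\big(\chi_\eps,\ \ell_t(\theta_\eps)-\ell_t(\vt)\big)\Longrightarrow\Big(\dot U\Big(\frac\zeta{\sqrt\II}-\lambda\Big),\ \lambda\sqrt\II\,\zeta-\frac{\lambda^2\II}2\Big).
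\]
By Le Cam's third lemma \cite{LY00}, the statistic $\chi_\eps$ converges under $\Pb_{\theta_\eps}$ to the law of $\dot U\zeta/\sqrt\II$. Its fourth moment under $\Pb_{\theta_\eps}$ is bounded, by Step 2. Hence $\Ex_{\theta_\eps}\chi_\eps^2\to\Ex\dot U^2/\II$, and (b) follows from \eqref{s6} and \eqref{pyth}.

\emph{Step 6: the lower bound.} Take a prior with weights $p_j>0$ at finitely many points $\lambda_j\in[-K,K]$. Put
\[
\theta_j=\vt+\lambda_j\sqrt\eps,\qquad L_j=e^{\ell_t(\theta_j)-\ell_t(\vt)},\qquad\psi_j=\frac{\Psi(\theta_j)-\Psi(\vt)}{\sqrt\eps} .
\]
Then
\[
\frac1\eps\max_j\Ex_{\theta_j}(\tilde Z_\eps-\Psi(\theta_j))^2\ge\Ex\min_{z\in\RR}\sum_jp_jL_j(z-\psi_j)^2 .
\]
The minimum is a non-negative continuous function of $(L_j,\psi_j)_j$ on the set where all $L_j>0$. By \eqref{s3}, Lemma \ref{L3} and Fatou's lemma, the lower limit of the right-hand side is at least
\[
\Ex\dot U^2\cdot\Ex\min_z\sum_jp_j\,e^{\lambda_j\sqrt\II\,\zeta-\lambda_j^2\II/2}(z-\lambda_j)^2 .
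\]
The second factor is the Bayes risk for estimating $\lambda$ from one observation with law $\mathcal N(\lambda,1/\II)$. Its supremum over finitely supported priors is the minimax risk $1/\II$. In view of \eqref{s6} and \eqref{pyth}, this proves (c).
\end{proof}

In the Markovian case the averaging in \eqref{est} can be omitted, and the approximation is computed from the two filters already in use.

\begin{corollary}\label{C1}
Suppose that $\mathcal A$, $\mathcal B$ and the case $\mathcal C_M$ of $\mathcal C$ hold. Then Theorem \ref{T1} remains true for $\check Z_t=u(t,m(\bar\vt,t),\vt_t^\star)$. At every regular $\vt$,
\[
\frac{\check Z_t-Z_t}{\sqrt\eps}\Longrightarrow\zeta\left(\frac{b(\vt,t)\sigma(t)}{f(t)}\,u_x(t,Y_t,\vt)^2+\frac{\dot u(t,Y_t,\vt)^2}{\II_t(\vt)}\right)^{1/2},
\]
and the second moment of this limit is the local asymptotic minimax risk.
\end{corollary}

\begin{proof}
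The variable $Y_t-m(\vt,t)$ is centered, independent of $X^t$ and $O(\sqrt\eps)$. The derivative $u_x$ is continuous in $(x,\theta)$ and grows polynomially. Hence
\[
\Ex\big(u(t,Y_t,\vt_t^\star)\,|\,X^t\big)=u(t,m(\vt,t),\vt_t^\star)+o(\sqrt\eps).
\]
By \eqref{s2} and \eqref{prel}, $\hat Z_t-\check Z_t=o(\sqrt\eps)$ uniformly in $\vt$.
\end{proof}

Every interior point is regular when $u_x$ and $\dot u$ are continuous, as assumed in \cite{CK20}. The conditional variance in Corollary \ref{C1} is strictly smaller than \eqref{old} wherever $\dot u\ne0$.

\subsection{Approximation of the second component}

We stay in the case $\mathcal C_M$. Put $S^\theta=b_\theta u^\theta_x$, so that $s_r=S^\vt(r,Y_r)$ by \eqref{Zs}. This function may blow up as $r\to T$, and we average it over the filtering law $\Pi_r^\theta=\mathcal N(m(\theta,r),\gamma(\theta,r))$:
\[
\hat s_r=\int S^{\bar\vt}(r,x)\,\Pi_r^{\bar\vt}(\dd x).
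\]
Fix $t_0\in(\tau,T)$ and introduce
\[
\|\varphi\|_{\mathbb H}^2=\Ex\int_{t_0}^T\varphi_r^2\,\dd r,\qquad\omega_\eps=\big\|\Phi(Y_T)-\Ex(\Phi(Y_T)|X^T)\big\|_2 .
\]

\begin{theorem}\label{T2}
Suppose that $\mathcal A$, $\mathcal B$ and the case $\mathcal C_M$ of $\mathcal C$ hold. Then for every $\vt\in\Theta$
\[
\omega_\eps-C\sqrt\eps\le\inf_{\tilde s}\|\tilde s-s\|_{\mathbb H}\le\|\hat s-s\|_{\mathbb H}\le\omega_\eps+C\sqrt\eps .
\]
The infimum is over all processes adapted to the observations, including those that depend on $\vt$.
\end{theorem}

\begin{proof}
For a process $\varphi$ write $\varphi^\circ_r=\Ex(\varphi_r|X^r)$ and $\varrho(\varphi)=\|\varphi-\varphi^\circ\|_{\mathbb H}$. Then $\varrho$ is a seminorm dominated by $\|\cdot\|_{\mathbb H}$, and the infimum equals $\varrho(s)$. Decompose $u^\vt=u^{(0)}+u^{(1)}$ with $u^{(0)}(r)=P^\vt_{r,T}\Phi$, and let $s=s^{(0)}+s^{(1)}$ be the corresponding decomposition.

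\emph{Step 1: energy estimates.} Let $\|g\|_w^2=\int g(x)^2e^{-|x|}\dd x$. We claim that
\begin{equation}\label{en}
\int_0^T\|S^\theta-S^\vt\|_w^2\,\dd r\le C|\theta-\vt|^2,\qquad\int_0^T\|u^{(1)}_{xx}\|_w^2\,\dd r\le C .
\end{equation}
Suppose that $\partial_rh+\frac12b_\theta^2h_{xx}=g_0+\partial_xg_1$ in the sense of distributions and $\sup_r\|h(r)\|_w\le D$. Mollify in $x$, multiply by $he^{-|x|}$ and integrate by parts. For $T'<T$ this gives
\begin{equation}\label{en0}
\int_0^{T'}\|h_x\|_w^2\,\dd r\le CD^2+C\int_0^{T'}\big(D\|g_0\|_w+\|g_1\|_w^2\big)\dd r .
\end{equation}
We use this three times, absorbing terms linear in $\|h_x\|_w$ into the left-hand side and letting $T'\to T$. The absorbed terms are finite by \eqref{ub}.

First take $h=u^\vt$, $D=C$, $g_1=0$ and $g_0=-F^\vt$, so that $\|g_0\|_w\le C(1+\|h_x\|_w)$. We get $\int_0^T(\|u_x^\vt\|_w^2+\|F^\vt\|_w^2)\,\dd r\le C$.

Next take $h=u^\theta-u^\vt$, $D=C|\theta-\vt|$, $g_1=\frac12(b_\vt^2-b_\theta^2)u_x^\vt$ and $g_0=F^\vt-F^\theta$. Here $\|g_0\|_w\le C(D+D\|u_x^\vt\|_w+\|h_x\|_w)$, and the first bound in \eqref{en} follows.

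Last, take $h=u_x^{(1)}$, $g_0=0$ and $g_1=-F^\vt$. By \eqref{heat} and \eqref{ub},
\[
|h(r)|_q\le C\int_r^T\frac{\dd v}{\sqrt{(v-r)(T-v)}}\le C .
\]
So $D=C$, and \eqref{en0} gives the second bound.

\emph{Step 2: known parameter.} For $r\ge t_0$ the density of $Y_r$ is at most $Ce^{-|x|}$. The one-dimensional Poincar\'e inequality for $\Pi_r^\vt$ and \eqref{en} give $\varrho(s^{(1)})^2\le C\eps$.

The martingale $N_r=\Ex(\Phi(Y_T)|X^r)=\int u^{(0)}(r,x)\,\Pi^\vt_r(\dd x)$ is a smooth function of $m(\vt,r)$. By It\^o's formula and \eqref{kb}, $\dd N_r=(B/b)\,s^{(0)\circ}_r\,\dd\bar W_r$. Also $\dd u^{(0)}(r,Y_r)=s^{(0)}_r\,\dd V_r$. Subtracting the two It\^o isometries on $[t_0,T]$, we obtain
\begin{align*}
\omega_\eps^2&=\Ex\Phi(Y_T)^2-\Ex N_T^2\\
&=\varrho(s^{(0)})^2+\Ex\Var\big(u^{(0)}(t_0,Y_{t_0})\,|\,X^{t_0}\big)+\Ex\int_{t_0}^T\Big(1-\frac{B^2}{b^2}\Big)\big(s_r^{(0)\circ}\big)^2\dd r .
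\end{align*}
The second term is $O(\eps)$ by the Poincar\'e inequality. The third is $O(\eps)$ by Lemma \ref{L1}, since $\|s^{(0)}\|_{\mathbb H}^2\le\Ex\Phi(Y_T)^2$. Therefore
\begin{equation}\label{or}
|\varrho(s)-\omega_\eps|\le C\sqrt\eps .
\end{equation}
This proves the lower bound.

\emph{Step 3: unknown parameter.} Put $\bar s_r=S^{\bar\vt}(r,Y_r)$. For $r\ge t_0$ the conditional density of $Y_r$ given $(X^\tau,Y^\tau)$ is at most $Ce^{|Y_\tau|}e^{-|x|}$. So \eqref{en} and \eqref{prel} give
\begin{equation}\label{sb}
\|\bar s-s\|_{\mathbb H}^2\le C\,\Ex\big(e^{|Y_\tau|}|\bar\vt-\vt|^2\big)\le C\eps .
\end{equation}

Let $\Omega_r$ be the event that $|\bar\vt-\vt|\le\eps^{1/4}$ and $|m(\bar\vt,r)-m(\vt,r)|\le\eps^{3/4}$. For $r\ge t_0$ we have $c\eps\le\gamma\le C\eps$ and $|\dot\gamma|\le C\eps$. Hence on $\Omega_r$ the $\chi^2$-divergence of $\Pi_r^{\bar\vt}$ from $\Pi_r^\vt$ is at most
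\[
C\,\frac{(m(\bar\vt,r)-m(\vt,r))^2}{\gamma(\vt,r)}+C\Big(\frac{\gamma(\bar\vt,r)}{\gamma(\vt,r)}-1\Big)^2\le C\sqrt\eps .
\]
By the Cauchy--Schwarz inequality, $(\hat s_r-\bar s_r^\circ)^2\le C\sqrt\eps\,\Var(\bar s_r|X^r)$ on $\Omega_r$.

Integration by parts against the Gaussian densities, with \eqref{ub} for $j=0$, shows that $\hat s_r$ and $\bar s^\circ_r$ are $O(\eps^{-1/2})$ uniformly in $r\in[t_0,T)$. By \eqref{prel} the complement of $\Omega_r$ has probability at most $C\eps^4$. It therefore contributes at most $C\eps$ to $\Ex(\hat s_r-\bar s^\circ_r)^2$. Using \eqref{sb}, we conclude that
\[
\|\hat s-s^\circ\|_{\mathbb H}^2\le C\sqrt\eps\,\varrho(\bar s)^2+C\eps\le C\sqrt\eps\,\varrho(s)^2+C\eps .
\]
Finally, $\|\hat s-s\|_{\mathbb H}^2=\varrho(s)^2+\|\hat s-s^\circ\|_{\mathbb H}^2$ and $\varrho(s)\le C$. Thus $\|\hat s-s\|_{\mathbb H}\le\varrho(s)+C\sqrt\eps$, and \eqref{or} completes the proof.
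\end{proof}

\begin{corollary}\label{C2}
Under the conditions of Theorem \ref{T2}, let $\Phi_n$ be the coefficients of $\Phi$ in the orthonormal Hermite basis of the law of $Y_T$. The component $s$ can be estimated at the rate $\sqrt\eps$ if and only if $\sum_nn\Phi_n^2<\infty$. For $\Phi=\mathbf 1_{[k,\infty)}$, with $p_T$ the density of $Y_T$,
\[
\|\hat s-s\|_{\mathbb H}^2\sim\inf_{\tilde s}\|\tilde s-s\|_{\mathbb H}^2\sim p_T(k)\sqrt{\frac{\eps\,b(\vt,T)\sigma(T)}{\pi f(T)}} .
\]
\end{corollary}

\begin{proof}
Let $\gamma=\gamma(\vt,T)$. The squared correlation of $Y_T$ and $m(\vt,T)$ is $1-\gamma/\Var Y_T$. By Mehler's formula,
\[
\omega_\eps^2=\sum_n\Phi_n^2\Big[1-\Big(1-\frac\gamma{\Var Y_T}\Big)^n\Big].
\]
Since $\gamma/\eps$ has a positive limit, the first assertion follows from Bernoulli's inequality and Fatou's lemma.

For the indicator, $\omega_\eps^2=\Ex\,\phi\big((m(\vt,T)-k)/\sqrt\gamma\big)$, where $\phi(x)=\Pb(\zeta\le x)\Pb(\zeta>x)$. As $\int\phi=\pi^{-1/2}$, we get $\omega_\eps^2\sim p_T(k)\sqrt{\gamma/\pi}$.
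\end{proof}

\section{Discussion}

By Theorem \ref{T1} the local minimax risk has two parts. The term $R_\eps(\vt)$ is due to the hidden path, and the term $\eps\,\Ex\dot U^2/\II_t$ is due to the unknown volatility. Under condition $\mathcal D$ only the atoms of $\mu$ contribute to the first part. An atom at a past time has weight $b\sigma/(2f)$, half the normalized filtering variance. For this reason substituting the path of the filter into $U$ is in general not efficient for a path-dependent equation.

The Lipschitz bound \eqref{lip} and the uniform estimate \eqref{G1} alone would give only the rate $\sqrt{\eps\ln(1/\eps)}$. The logarithm is removed by the averaging in \eqref{est} and the Poincar\'e inequality. The BSDE enters the proof of Theorem \ref{T1} only through Lemma \ref{L4}. Hence the theorem holds for any functional $U$ satisfying \eqref{lip}, and in particular for $t=T$ under $\mathcal C_P$.

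Some questions remain open. For the running maximum the measure $\mu$ has an atom at a random time. Assertions (a)--(c) of Theorem \ref{T1} cover this case, but we have not identified the limit law. Theorem \ref{T2} is proved only for Markovian equations. Finally, our arguments use the Gaussian form of the smoothing distribution and do not cover a volatility that depends on the state.

\begin{thebibliography}{99}
\bibitem{B73} Bismut, J.-M. (1973) Conjugate convex functions in optimal stochastic control. \emph{J. Math. Anal. Appl.} 44, 384--404.
\bibitem{Bog98} Bogachev, V.I. (1998) \emph{Gaussian Measures.} AMS, Providence.
\bibitem{CK20} Chernoyarov, O.V. and Kutoyants, Yu.A. (2020) Approximation of BSDE with hidden forward equation and unknown volatility. arXiv:2010.07618.
\bibitem{DK02} Durbin, J. and Koopman, S.J. (2002) A simple and efficient simulation smoother for state space time series analysis. \emph{Biometrika} 89, 603--615.
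\bibitem{EPQ97} El Karoui, N., Peng, S. and Quenez, M.C. (1997) Backward stochastic differential equations in finance. \emph{Math. Finance} 7, 1--71.
\bibitem{GGG12} Geiss, C., Geiss, S. and Gobet, E. (2012) Generalized fractional smoothness and $L_p$-variation of BSDEs with non-Lipschitz terminal condition. \emph{Stochastic Process. Appl.} 122, 2078--2116.
\bibitem{GM10} Gobet, E. and Makhlouf, A. (2010) $L_2$-time regularity of BSDEs with irregular terminal functions. \emph{Stochastic Process. Appl.} 120, 1105--1132.
\bibitem{IP22} Ivanovs, J. and Podolskij, M. (2022) Optimal estimation of the supremum and occupation times of a self-similar L\'evy process. \emph{Electron. J. Stat.} 16, 892--934.
\bibitem{Kut14} Kutoyants, Yu.A. (2014) Approximation of the solution of the backward stochastic differential equation. Small noise, large sample and high frequency cases. \emph{Trudy Mat. Inst. Steklova} 287, 140--161.
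\bibitem{Kut19} Kutoyants, Yu.A. (2019) On parameter estimation of the hidden Ornstein--Uhlenbeck process. \emph{J. Multivariate Anal.} 169, 248--263.
\bibitem{Kut20} Kutoyants, Yu.A. (2020) Volatility estimation of hidden Markov processes and adaptive filtration. arXiv:2010.07603.
\bibitem{KZ14} Kutoyants, Yu.A. and Zhou, L. (2014) On approximation of the backward stochastic differential equation. \emph{J. Statist. Plann. Inference} 150, 111--123.
\bibitem{LY00} Le Cam, L. and Yang, G.L. (2000) \emph{Asymptotics in Statistics.} 2nd ed., Springer, New York.
\bibitem{LS01} Liptser, R.S. and Shiryaev, A.N. (2001) \emph{Statistics of Random Processes, I, II.} 2nd ed., Springer, Berlin.
\bibitem{PP90} Pardoux, E. and Peng, S. (1990) Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.} 14, 55--61.
\bibitem{Ph78} Phelps, R.R. (1978) Gaussian null sets and differentiability of Lipschitz map on Banach spaces. \emph{Pacific J. Math.} 77, 523--531.
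\end{thebibliography}

\end{document}
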